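# On Dropout and Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep linear networks, Mianjy and Arora (2019) bound the dropout regularizer from below by a squared nuclear norm. The coefficient grows with depth and depends on the noise only through its variance. We determine how much of this bound survives in bias-free ReLU networks. We show that (a) depth contributes a ridge penalty, in which the inverse Fisher information of the noise replaces its variance, while the nuclear norm comes from the last hidden layer alone, (b) this bound is asymptotically attained, for every noise law, by suitable architectures, and (c) for symmetric data the limiting global optimum has a closed form, with no eigengap condition. The linear depth coefficient remains valid if and only if the noise is gamma distributed. For Bernoulli dropout, depth has no leading-order effect until it is exponential in the width.

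## 1 Introduction

A basic question about any training heuristic is which predictors it favors. For dropout (Srivastava et al., 2014), the most precise answers concern linear networks. Mianjy and Arora (2019) show that there the convex envelope of the dropout regularizer is a multiple of the squared nuclear norm. The multiple grows with depth, and under an eigengap condition the optimal map has rank one. They ask how the regularizer changes when the activations are nonlinear.

A linear network can only average its noise. A ReLU network can also estimate the noise and undo it. We show that, without biases, the only obstruction in the inner layers is the overall scale of the signal. The cost of depth is therefore set by the accuracy with which a scale parameter can be estimated.

### 1.1 Notation

We write $t_+=\max(t,0)$ and use $\odot$ for the entrywise product. For vectors, $\|\cdot\|$ is the Euclidean norm. For a function $g$ of the random input $x$, we set $\|g\|^2=\mathbb E\|g(x)\|^2$ and $g^{\rm odd}(x)=\frac12(g(x)-g(-x))$. We call $g$ *homogeneous* if $g(tx)=tg(x)$ for all $t\ge0$.

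A square-integrable, vector-valued $g$ has a singular value decomposition $g=\sum_a\sigma_ae_a\psi_a$, with orthonormal vectors $e_a$ and orthonormal scalar functions $\psi_a$. This defines its rank, its nuclear norm $\|g\|_*=\sum_a\sigma_a$, and the shrinkage $\mathcal S_\alpha(g)=\sum_a(\sigma_a-\alpha)_+e_a\psi_a$. For $g(x)=Mx$ and $C=\mathbb E[xx^\top]$, we have $\|g\|_*=\|MC^{1/2}\|_*$.

### 1.2 Problem Setup

Let $(x,y)$ have finite second moments. Let $\xi$ be a real random variable with mean $1$, variance $\lambda>0$ and finite fourth moment. Standard dropout corresponds to $\xi=\mathrm{Bernoulli}(\theta)/\theta$, with $\lambda=(1-\theta)/\theta$. A network with hidden widths $d_1,\dots,d_k$ computes

$$z_0=x,\qquad z_j=\xi_j\odot(W_jz_{j-1})_+,\qquad F=W_{k+1}z_k .$$

The entries of the vectors $\xi_j$ are independent copies of $\xi$, independent of the data. The *network map* is the ensemble mean $\bar F(x)=\mathbb E[F\mid x]$, which is homogeneous. Let $f$ be the $L^2$ projection of $y$ onto the homogeneous functions of $x$. The dropout objective then splits as

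$$\mathbb E\|y-F\|^2=\mathbb E\|y-f(x)\|^2+\|f-\bar F\|^2+R,\qquad R:=\mathbb E\|F-\bar F\|^2. \tag{1}$$

We call $R$ the *explicit regularizer* and $\Theta(g):=\inf\{R:\bar F=g\}$ the *induced regularizer*. With linear activations these are the quantities studied by Mianjy and Arora (2019), whose Lemma 3.1 reads

$$R\ \ge\ \nu\,\|\bar F\|_*^2,\qquad \nu=\prod_{j=1}^k\Big(1+\frac{\lambda}{d_j}\Big)-1. \tag{2}$$

Our contributions are the following.

1. We prove a counterpart of (2) for all ReLU networks of the above form.
2. We construct networks that attain it in the limit. This identifies exactly which parts of (2) extend beyond linear activations.
3. For Bernoulli dropout and equal widths, we find the leading term of $\Theta$ on linear maps, uniformly up to exponential depth.
4. We characterize the limiting global optimum and show that its rank does not depend on depth.

Section 2 states the results and Section 3 explains the ideas. Section 4 treats common noise laws, and Section 5 discusses earlier work. Complete proofs are in Appendix A.

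## 2 Main Results

### 2.1 The explicit regularizer

Let $\mathcal T$ be the set of continuous functions $\phi:\mathbb R\to\mathbb R$ that have a bounded continuous derivative on $\mathbb R\setminus\{0\}$. We read $\xi\phi'(\xi)$ as $0$ when $\xi=0$.

**Definition 2.1 (effective variance).** Set

$$\kappa:=\inf\{\operatorname{Var}\phi(\xi):\ \phi\in\mathcal T,\ \mathbb E[\xi\phi'(\xi)]=1\},\qquad \mu:=\prod_{j=1}^{k-1}\Big(1+\frac{\kappa}{d_j}\Big)-1 .$$

The number $1/\kappa$ is the Fisher information of $\xi$ for a scale parameter, written in variational form (cf. Huber, 1981; Ruckdeschel and Rieder, 2010). The next fact is classical for regular densities (Kagan et al., 1973). We prove it in the generality needed here.

**Proposition 2.2.** We have $\kappa\le\lambda$, with equality if and only if $\xi$ is gamma distributed.

The last hidden layer enters through

$$\Omega_n(g):=\inf\Big\{\sum_{i=1}^n\|u_i\|^2\|h_i\|^2:\ g=\sum_{i=1}^nu_ih_i\Big\},$$

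where the $u_i$ are vectors, the $h_i$ are nonnegative homogeneous functions in $L^2$, and $\inf\emptyset=\infty$.

**Proposition 2.3.** The functional $\Omega_n$ is lower semicontinuous, and $\Omega_n(g)\ge\|g\|_*^2/n$. If $x$ and $-x$ have the same law, then

$$\Omega_n(g)\ge\frac2n\|g^{\rm odd}\|_*^2 .$$

In that case equality holds whenever $g$ is odd and homogeneous, $n$ is even, and $n\ge2\operatorname{rank}g$.

**Theorem 2.4 (lower bound).** For every architecture and all weights,

$$R\ \ge\ \mu\,\|\bar F\|^2+(1+\mu)\,\lambda\,\Omega_{d_k}(\bar F).$$

### 2.2 The induced regularizer

We now show that both terms are sharp at the same time.

**Definition 2.5.** Consider a sequence of architectures with fixed input and output dimensions, $k\ge5$, fixed last width $d_k=n$, and $d_{\min}:=\min_{1\le j<k}d_j\to\infty$. The sequence is *admissible* in each of the following cases.

- **(A)** The noise is arbitrary, the widths $d_1,\dots,d_{k-1}$ alternate between $d$ and $D$ with $D/d\to\infty$, and $\sum_{j=1}^{k-1}1/d_j\to\tau<\infty$.
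- **(B)** The noise is gamma and $\sum_{j=1}^{k-1}1/d_j\to\tau<\infty$.
- **(C)** The noise is Bernoulli and $\log k=o(d_{\min})$.

Along such a sequence $\mu\to\mu_*$, where $\mu_*=e^{\kappa\tau}-1$ in (A) and (B). In (C) we have $\kappa=0$ (see Section 4), so $\mu_*=0$.

**Theorem 2.6 (limiting regularizer).** Fix an admissible sequence and a homogeneous $g\in L^2$, and let

$$\Theta_*(g):=\mu_*\|g\|^2+(1+\mu_*)\,\lambda\,\Omega_n(g).$$

Every choice of weights with $\bar F\to g$ in $L^2$ satisfies $\liminf R\ge\Theta_*(g)$. If $\Theta_*(g)<\infty$, there are weights with $\bar F\to g$ and $R\to\Theta_*(g)$.

In other words, $\Theta$ Γ-converges to $\Theta_*$. Under the equality conditions of Proposition 2.3, $\Theta_*$ is a ridge penalty plus a squared nuclear norm. It then depends only on the singular values of $g$, however irregular $g$ may be.

The theorem settles how far (2) can be extended.

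**Corollary 2.7.** Fix the noise law and $c>0$, and let $\nu_c=\prod_{j=1}^k(1+c/d_j)-1$.

1. The bound $R\ge\nu_c\|\bar F\|^2$ holds for all ReLU networks and input laws if and only if $c\le\kappa$. In particular, it holds with $c=\lambda$ if and only if the noise is gamma.
2. The bound $R\ge\nu_c\|\bar F\|_*^2$ fails for some ReLU network and input law, however small $c$ is.

For standard dropout we can also resolve the regularizer at the finer scale $1/d$, with no narrow layer.

**Theorem 2.8 (Bernoulli dropout, equal widths).** Let $x$ be symmetric, let $g(x)=Mx$ be nonzero in $L^2$, and let all hidden widths equal $d$. There is a constant $c>0$, depending only on $\theta$ and the singular values of $g$, such that as $d\to\infty$,

$$\frac{2\lambda}{d}\|MC^{1/2}\|_*^2\ \le\ \Theta(g)\ \le\ (1+o(1))\,\frac{2\lambda}{d}\|MC^{1/2}\|_*^2$$

uniformly over $1\le k\le e^{cd}$. An exponential restriction on $k$ is necessary, since $\Theta(g)\ge k(1-\theta)^d\|g\|^2$ for every $k$.

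By (2), a linear network pays at least $((1+\lambda/d)^k-1)\|MC^{1/2}\|_*^2$ for the same map.

### 2.3 Global optimality

**Theorem 2.9.** Fix an admissible sequence. Suppose that $x$ is symmetric, $f$ is odd, and $n\ge2\operatorname{rank}f$ is even. Let $\alpha\ge0$ be the unique solution of

$$\alpha=\frac{2\lambda}{n}\sum_a(\sigma_a(f)-\alpha)_+ .$$

Then all weights whose dropout objective is within $o(1)$ of the infimum satisfy

$$\bar F\ \to\ \frac{1}{1+\mu_*}\,\mathcal S_\alpha(f)\quad\text{in }L^2 .$$

The assumption that $f$ is odd holds, for example, when $\mathbb E[y\mid x]$ is linear. In a linear network, enough depth forces the optimum to have rank one whenever $\sigma_1>\sigma_2$ (Mianjy and Arora, 2019, Theorem 2.7). Here the last layer sets the threshold $\alpha$, and depth only rescales the predictor.

## 3 Proof Ideas

**Sketch of the proof of Theorem 2.4.** Multiplying the noise vector of one layer by $t>0$ multiplies the output by $t$. After normalization, the output is therefore an unbiased estimator of a scale parameter from $d_j$ samples. The Cramér–Rao inequality bounds its relative variance below by $\kappa/d_j$, and the resulting factors multiply across layers. The output is linear in the last noise vector, so that layer pays the full variance $\lambda$.

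**Sketch of the proof of Theorem 2.6.** We transmit the magnitude and the direction of $x$ separately. The direction is quantized into finitely many flags, each either zero or positive. Multiplicative noise preserves zeros, so a small fraction of each layer carries the flags reliably. The remaining units carry the single number $\|x\|_1$, which is why depth produces a ridge penalty. The magnitude is carried by an efficient scale estimator in case (A), by averaging in case (B), and by exact restoration in case (C).

**Sketch of the proof of Theorem 2.8.** Under Bernoulli dropout, a surviving unit holds its value exactly, and one ReLU layer can select the first survivor among several copies. Repeating this preserves a real number for exponentially many layers. Selection leaves most units idle, which would spoil the constant in the last layer. There, almost all units hold a rough estimate, and a few supply a small exact correction.

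## 4 Examples

Suppose that integration by parts gives $\mathbb E[\xi\phi'(\xi)]=\mathbb E[S\phi(\xi)]$ on $\mathcal T$, for a square-integrable function $S$ of $\xi$. Then $\mathbb ES=0$. Cauchy–Schwarz and the density of $\mathcal T$ in $L^2$ give $\kappa=1/\mathbb ES^2$. This yields the first three rows below.

| Noise | $S$ | $\kappa$ | $e^{-\kappa\tau}$ at $\lambda=\tau=1$ |
|---|---|---|---|
| gamma | $(\xi-1)/\lambda$ | $\lambda$ | 0.37 |
| log-normal | $(\log\xi-\mathbb E\log\xi)/\log(1+\lambda)$ | $\log(1+\lambda)$ | 0.50 |
| Gaussian | $\xi(\xi-1)/\lambda-1$ | $\lambda/(1+2\lambda)$ | 0.72 |
| Bernoulli | none | $0$ | 1 |

For the last row, take $\phi$ with $\phi(0)=\phi(1/\theta)$ and $\phi'(1/\theta)=1$. The last column is the shrinkage factor in Theorem 2.9.

At equal variance, these four laws give the same objective on every linear network. On ReLU networks they differ. In the setting of Theorem 2.8, replacing Bernoulli noise by Gaussian noise gives, by Theorem 2.4,

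$$\Theta(g)\ \ge\ \frac{2\lambda}{d}\|g\|_*^2+\frac{(k-1)\lambda}{(1+2\lambda)d}\|g\|^2 .$$

Thus Gaussian and Bernoulli dropout already differ at leading order with two hidden layers.

## 5 Discussion

The link between dropout and the nuclear norm is due to Cavazza et al. (2018), Mianjy et al. (2018) and Mianjy and Arora (2019). Arora et al. (2021) compute the explicit regularizer for one hidden ReLU layer, and Pal et al. (2020) obtain a nuclear norm when dropout acts only on the last layer of an expressive network. Our term $\Omega_n$ is of this kind. What is new here is the sharp contribution of all the other layers.

The closest work on deep ReLU networks is that of Helmbold and Long (2017). They study the scaling invariances of dropout and introduce the *first-one gadget*, which we use in Lemma A.4. They apply it once, to dropped inputs, and their network still accumulates variance at every later layer. Restoring a signal at each layer through randomly wired bundles goes back to von Neumann (1956). Case (A) implements a classical one-step estimator (van der Vaart, 1998).

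Foong et al. (2020), Manita et al. (2022) and Yao (2026) prove approximation theorems for dropout networks. Our concern is instead the exact least variance at given widths and depth. Devlin and Sanders (2025) study the loss of all input–output paths, which is the obstruction behind the last claim of Theorem 2.8.

Our results have three limitations. First, the lower bound relies on the absence of biases. Second, we describe the ensemble mean at near-optimal weights, and make no claim about the weight-scaled network or about what gradient descent finds. Third, for general noise and equal inner widths, the proofs only place the ridge coefficient between $e^{\kappa\tau}-1$ and $e^{\lambda\tau}-1$. Its exact value for Gaussian noise in that setting remains open.

## A Proofs of the Main Results

### A.1 The lower bound

By rescaling $\phi$, Definition 2.1 gives

$$\operatorname{Var}\phi(\xi)\ge\kappa\,(\mathbb E[\xi\phi'(\xi)])^2\qquad\text{for all }\phi\in\mathcal T. \tag{3}$$

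**Proof of Proposition 2.2.** The choice $\phi(t)=t$ gives $\kappa\le\lambda$. For gamma noise, equality was computed in Section 4.

Conversely, suppose $\kappa=\lambda$. The quadratic form $\operatorname{Var}\phi(\xi)-\lambda(\mathbb E[\xi\phi'(\xi)])^2$ is then nonnegative on $\mathcal T$ and vanishes at the identity. Hence

$$\mathbb E[(\xi-1)\psi(\xi)]=\lambda\,\mathbb E[\xi\psi'(\xi)]\qquad\text{for all }\psi\in\mathcal T.$$

Taking $\psi(t)=\cos ut$ and $\psi(t)=\sin ut$ shows that $\chi(u)=\mathbb Ee^{iu\xi}$ solves $(1-i\lambda u)\chi'=i\chi$. Therefore $\chi(u)=(1-i\lambda u)^{-1/\lambda}$, which is a gamma characteristic function. ∎

**Proof of Proposition 2.3.** Let $g_m\to g$ have decompositions of bounded cost, normalized so that $\|u_i\|=1$. Along a subsequence the $u_i$ converge and the $h_i$ converge weakly. Nonnegative homogeneous functions form a closed convex cone, so the limits decompose $g$. Weak lower semicontinuity of the norm gives the first claim.

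For any decomposition, the triangle and Cauchy–Schwarz inequalities give

$$\|g\|_*^2\le\Big(\sum_i\|u_i\|\|h_i\|\Big)^2\le n\sum_i\|u_i\|^2\|h_i\|^2 .$$

If $h\ge0$, then $(h(x)-h(-x))^2\le h(x)^2+h(-x)^2$. For symmetric $x$ this gives $\|h^{\rm odd}\|^2\le\|h\|^2/2$. Applying the display to $g^{\rm odd}=\sum_iu_ih_i^{\rm odd}$ gives the factor $2$.

For equality we use the equalizing rotation of Mianjy et al. (2018). Pad the singular values of $g$ with zeros to length $n/2$. By the Schur–Horn theorem there is an orthogonal $Q$ such that $Q\operatorname{diag}(\sigma)Q^\top$ has constant diagonal. Put

$$u_i=\sum_aQ_{ia}\sqrt{\sigma_a}\,e_a,\qquad w_i=\sum_aQ_{ia}\sqrt{\sigma_a}\,\psi_a .$$

Then $\|u_i\|^2=\|w_i\|^2=2\|g\|_*/n$. The decomposition $g=\sum_{i\le n/2}[u_i(w_i)_+-u_i(-w_i)_+]$ has cost $2\|g\|_*^2/n$. ∎

**Lemma A.1.** Let $G:\mathbb R^m\to\mathbb R$ be continuous and homogeneous, and let $\zeta$ consist of $m$ independent copies of $\xi$. Then $\mathbb EG(\zeta)^2\ge(1+\kappa/m)(\mathbb EG(\zeta))^2$.

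*Proof.* Approximate $G$ uniformly on the unit sphere by a polynomial and extend homogeneously. The error is at most $\varepsilon\|\zeta\|$, so we may assume that $G$ is smooth away from the origin, with bounded gradient.

Let $\phi_i(t)$ be the expectation of $G(\zeta)$ with its $i$-th argument set to $t$. Then $\phi_i\in\mathcal T$. Euler's identity $G(z)=\sum_iz_i\partial_iG(z)$ gives $\sum_i\mathbb E[\xi\phi_i'(\xi)]=\mathbb EG$. The variables $\phi_i(\zeta_i)-\mathbb EG$ are projections of $G-\mathbb EG$ onto mutually orthogonal subspaces. By (3) and Cauchy–Schwarz,

$$\operatorname{Var}G\ge\sum_i\operatorname{Var}\phi_i(\xi)\ge\kappa\sum_i(\mathbb E[\xi\phi_i'(\xi)])^2\ge\frac\kappa m(\mathbb EG)^2 .\qquad∎$$

**Proof of Theorem 2.4.** Let $u_i$ be the columns of $W_{k+1}$, and let $H=(W_kz_{k-1})_+$. Averaging over the last noise vector gives

$$\mathbb E\|F\|^2=\mathbb E\Big\|\sum_iu_iH_i\Big\|^2+\lambda\sum_i\|u_i\|^2\,\mathbb EH_i^2 .$$

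Fix $x$, and let $G$ be any linear combination of the $H_i$. It is continuous and homogeneous in each of $\xi_1,\dots,\xi_{k-1}$ separately. It is also bounded by a constant times $\prod_{j<k}\|\xi_j\|$, so these properties persist when some layers are averaged out. Applying Lemma A.1 one layer at a time gives

$$\mathbb E[G^2\mid x]\ge(1+\mu)(\mathbb E[G\mid x])^2.$$

The functions $h_i=\mathbb E[H_i\mid x]$ are nonnegative and homogeneous, and $\bar F=\sum_iu_ih_i$. Hence

$$\mathbb E\|F\|^2\ge(1+\mu)\big(\|\bar F\|^2+\lambda\,\Omega_{d_k}(\bar F)\big).$$

Subtracting $\|\bar F\|^2$ completes the proof. ∎

### A.2 Networks that attain the bound

A *wire* is a subnetwork on consecutive layers with a scalar input $s$, whose first-layer units all compute $s_+$. Its output is a linear form in the noisy units of its last layer. By homogeneity the output equals $Xs_+$, where $X$ depends only on the wire's own noise. We call $X_+$ the *gain*.

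Gains multiply under concatenation, and disjoint wires have independent gains. Rescaling the output rescales the gain. Unused units receive zero weights. In the next two lemmas, limits are taken along the sequence of architectures.

**Lemma A.2 (reduction to one scalar).** Let $k\ge5$, $d_k=n$, $d_{\min}\to\infty$ and $\Pi\ge1$. Suppose that, for every $N$, layers $2,\dots,k-3$ eventually have room for disjoint wires with gains $Z_0,\dots,Z_N$ such that:

- $\mathbb EZ_0=1$ and $\limsup\mathbb EZ_0^2\le\Pi$;
- each $Z_a^2$ is uniformly integrable along the sequence;
- $\lim_{\delta\downarrow0}\limsup\mathbb P(Z_a\le\delta)=0$ for each $a$.

Then, whenever $\Omega_n(g)<\infty$, there are weights with $\bar F\to g$ and

$$\limsup R\le(\Pi-1)\|g\|^2+\Pi\lambda\,\Omega_n(g).$$

*Proof.* Fix a decomposition $g=\sum_iu_ih_i$ and $\varepsilon>0$. Write $s=\|x\|_1$.

*Quantizing the direction.* Closed polyhedral cones are stable under intersection and generate the Borel sets of the sphere. Their indicators therefore span a dense subspace of $L^2$ for any finite measure on the sphere. Apply this to the law of $x/s$ weighted by $s^2$. We obtain cones $C_1,\dots,C_N$ and numbers $c_{ia}$ with

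$$\Big\|h_i-s\sum_ac_{ia}\mathbf 1_{C_a}\Big\|\le\varepsilon\qquad\text{for all }i.$$

Write $C_a=\{v_a=0\}$, where $v_a(x)=\sum_t(w_{at}^\top x)_+$ is a finite sum.

*The network.* Suppose for now that layers $1$, $k-2$ and $k-1$ are noiseless.

- Layer $1$ computes the units $(\pm x_t)_+$ and $(w_{at}^\top x)_+$. Thus $s,v_1,\dots,v_N$ are linear forms in this layer, and we feed them to the wires.
- Layer $k-2$ holds $Z_0s$ and $Z_1v_1,\dots,Z_Nv_N$.
- Layer $k-1$ computes $G_a=(Z_0s-KZ_av_a)_+$, for a constant $K>0$.
- Layer $k$ computes $H_i=(\sum_ac_{ia}G_a)_+$.

We have

$$|G_a-Z_0s\mathbf 1_{C_a}|\le Z_0s\,\mathbf 1\{v_a>0,\ KZ_av_a<Z_0s\}.$$

By the hypotheses, the limit superior of the probability of this event tends to $0$ as $K\to\infty$. Also, $(Z_0s)^2$ is uniformly integrable because $Z_0$ and $s$ are independent. The positive part is $1$-Lipschitz and $Z_0h_i\ge0$. So for a sufficiently large fixed $K$,

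$$\limsup\|H_i-Z_0h_i\|_{L^2}\le(\sqrt\Pi+1)\varepsilon .$$

*Restoring the noise.* The three noiseless layers use a bounded number of units. Replace each of these units by an average of $m$ noisy copies, where $m\to\infty$. This multiplies each unit by an independent factor $\zeta$ of mean $1$ and variance $\lambda/m$. Introduce these factors one at a time. Each step changes $H_i$ by at most a constant times

$$\|x\|\,|\zeta-1|\,\Big(\sum_aZ_a\Big)\prod_{\zeta'\ne\zeta}(1+|\zeta'|),$$

whose $L^2$ norm is $O(m^{-1/2})$ by independence.

A diagonal choice with $\varepsilon\to0$ now gives

$$F-Z_0\sum_i\xi_{k,i}u_ih_i\to0\quad\text{in }L^2 .$$

The subtracted variable has conditional mean $g(x)$ and second moment $\mathbb EZ_0^2\,(\|g\|^2+\lambda\sum_i\|u_i\|^2\|h_i\|^2)$. A further diagonal choice over decompositions of $g$ proves the lemma. ∎

**Lemma A.3 (products).** For each architecture let $X_j$ be finitely many independent variables, with

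$$\limsup\sum_j\mathbb E(X_j-1)^2\le V<\infty,\qquad\sum_j\mathbb E(X_j-1)^4\to0 .$$

Put $Y_j=(X_j)_+/\mathbb E(X_j)_+$ and $Z=\prod_jY_j$. Then $\mathbb EZ=1$, $\limsup\mathbb EZ^2\le e^V$, $\mathbb EZ^4$ is bounded, and $\lim_{\delta\downarrow0}\limsup\mathbb P(Z\le\delta)=0$.

*Proof.* Since $|t_+-1|\le|t-1|$, we have $\mathbb E(X_j)_+\to1$ uniformly in $j$, and the $Y_j$ satisfy the same two hypotheses. The moment claims follow from independence and

$$\mathbb EY_j^2=1+\mathbb E(Y_j-1)^2,\qquad \mathbb EY_j^4\le1+8\,\mathbb E(Y_j-1)^2+3\,\mathbb E(Y_j-1)^4.$$

By Markov's inequality for fourth moments, all $Y_j\ge1/2$ with probability tending to $1$. On that event,

$$\log Z\ge\sum_j(Y_j-1)-\sum_j(Y_j-1)^2 .$$

Both sums are bounded in $L^1$, which gives the last claim. ∎

**Lemma A.4 (Bernoulli wire).** For Bernoulli dropout there is $c_\theta>0$ with the following property. For all large $w$ and all $1\le\ell\le e^{c_\theta w}$, some wire with $\ell$ layers and width at most $w$ has output $Zs_+$, where

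$$Z\ge0,\qquad\mathbb EZ=1,\qquad\operatorname{Var}Z\le(1+o(1))\lambda/w .$$

The $o(1)$ term is uniform in $\ell$.

*Proof.* For $\ell=1$, average $w$ copies. Let $\ell\ge2$, and take $s=1$ by homogeneity. Set

$$p=\lceil4/\theta\rceil,\quad b=\lfloor w/p\rfloor,\quad t=\lceil\log^2w\rceil,\quad m=\lfloor w/t\rfloor,\quad r=\lfloor\sqrt w\rfloor,\quad\delta=w^{-1/3}.$$

*Gadgets.* A first-one gadget on linear forms $\gamma_1,\gamma_2,\dots$ with values in $\{0,1\}$ consists of the units $(\gamma_i-\sum_{i'<i}\gamma_{i'})_+$. If some $\gamma_i=1$, exactly one unit equals $1$ and the rest vanish. Otherwise all units vanish.

The gadget's *signal* is $\theta$ times the sum of its noisy units. The signal lies in $\{0,1\}$, and it is Bernoulli$(\theta)$ when the gadget reads a $1$. In the first layer of the wire, each gadget is just a single unit $s_+$.

*Construction.* Each of layers $1,\dots,\ell-2$ has $b$ gadgets, and layer $\ell-1$ has $m$ gadgets. Outside the first layer, a gadget reads signals chosen independently and uniformly from the previous layer. It reads $t$ signals if it lies in layer $\ell-1$, and $p$ signals otherwise.

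Let $\gamma_1,\dots,\gamma_m$ be the signals of layer $\ell-1$, and put

$$A=\frac1{\theta m}\sum_i\gamma_i,\qquad B=(1-\delta)A.$$

Layer $\ell$ contains $w-rt$ units equal to $B$, and $r$ copies of the group

$$\Big(\gamma_i-\sum_{i'<i}\gamma_{i'}-B\Big)_+,\qquad i=1,\dots,t.$$

The output $X$ is the average of the noisy units of the first kind, plus the average of the $r$ noisy group sums. We always have $0\le X\le2\theta^{-2}$.

*The good event.* Let $\mathcal G$ be the event that $|A-1|\le\delta$ and $\gamma_i=1$ for some $i\le t$. On $\mathcal G$, each group has a single nonzero unit, equal to $1-B\in(0,2\delta]$. Conditionally on the first $\ell-1$ layers, $X$ then has mean exactly $1$ and variance at most

$$\frac{\lambda}{w-rt}+\frac{4\lambda\delta^2}{r}=(1+o(1))\frac\lambda w .$$

*Its probability.* Suppose at least a fraction $\theta/4$ of the signals in a layer equal $1$. A gadget reading $p$ of them has signal $1$ with probability at least $\theta(1-e^{-1})\ge\theta/2$, independently of the other gadgets. By the Chernoff bound, the next layer of $b$ gadgets has a fraction below $\theta/4$ with probability at most $e^{-\theta b/16}$. The same bound applies to a first layer of $b$ gadgets.

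If all gadgets in layer $\ell-1$ read a $1$, their signals are independent Bernoulli$(\theta)$ variables. A union bound and Hoeffding's inequality give

$$\mathbb P(\mathcal G^c)\le\ell e^{-\theta b/16}+m(1-\theta/4)^t+(1-\theta)^t+2e^{-2m\theta^2\delta^2}.$$

With $c_\theta=\theta/(32p)$, the right side is $o(1/w)$. This probability is averaged over the wiring, so some fixed wiring satisfies the same bound. For that wiring, $\mathbb E(X-1)^2\le(1+o(1))\lambda/w$. Take $Z=X/\mathbb EX$. ∎

**Proof of Theorem 2.6.** The lower limit follows from Theorem 2.4 and the lower semicontinuity of $\Omega_n$. For the construction, it suffices to verify the hypotheses of Lemma A.2 with $\Pi$ arbitrarily close to $1+\mu_*$, and then to diagonalize.

*Case (C).* Use $N+1$ wires from Lemma A.4, each of width $\lfloor d_{\min}/(N+1)\rfloor$. The depth condition holds eventually because $\log k=o(d_{\min})$. All gains converge to $1$ in $L^2$, so we may take $\Pi=1$.

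In the other two cases, fix $\eta\in(0,1/2)$. Each of the wires $1,\dots,N$ averages $\lfloor\eta d_j/N\rfloor$ copies in layer $j$. An average of $m$ copies of $\xi$ has variance $\lambda/m$ and fourth central moment $O(m^{-2})$. After normalization, Lemma A.3 gives the required properties of $Z_1,\dots,Z_N$. It remains to build wire $0$.

*Case (B).* Average $\lfloor(1-\eta)d_j\rfloor$ copies in layer $j$. Lemma A.3 gives $\Pi=e^{\lambda\tau/(1-\eta)}$. This construction works for every noise law. For gamma noise $\lambda=\kappa$, so letting $\eta\to0$ suffices.

*Case (A).* We first choose a function

$$\phi(z)=c_0+\sum_{p=1}^Pc_p(z-t_p)_+,\qquad \mathbb E\phi(\xi)=\mathbb E[\xi\phi'(\xi)]=1,\qquad\operatorname{Var}\phi(\xi)\le\kappa+\eta,$$

such that no $t_p$ is an atom of $\xi$. To find it, take a near-minimizer in Definition 2.1. Approximate its derivative, pointwise away from $0$, by uniformly bounded, compactly supported step functions whose jumps avoid the atoms. Integrate from $0$ and apply dominated convergence. Finally, rescale and add a constant.

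Among layers $2,\dots,k-3$, pair each layer of width $d$ with the following layer of width $D$. At most two layers are left over, and on these we average as in case (B).

Consider one pair, with input $s=1$. The narrow layer holds $m+m'$ copies of the input, where $m=\lfloor\eta d\rfloor$ and $m'=\lfloor(1-2\eta)d\rfloor$. Let $A$ be the average of the first $m$ noisy copies, and let $\zeta_1,\dots,\zeta_{m'}$ be the other noisy copies.

For each $i\le m'$, the wide layer holds $\lfloor D/((P+1)d)\rfloor$ copies of each of the units $A_+$ and $(\zeta_i-t_pA)_+$. This uses at most $(1-2\eta)D$ units. The output is

$$X=\frac1{m'}\sum_{i=1}^{m'}X^{(i)},\qquad X^{(i)}=c_0\,\omega_{i0}A_++\sum_pc_p\,\omega_{ip}(\zeta_i-t_pA)_+,$$

where the $\omega_{ip}$ are the independent noise averages over the copies. Since $d\to\infty$ and $D/d\to\infty$, we have $X^{(i)}-\phi(\zeta_i)\to0$ in $L^2$.

Given $A$, the $X^{(i)}$ are independent and identically distributed with mean $\Gamma(A)$, where

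$$\Gamma(a)=c_0a_++\sum_pc_p\,\mathbb E(\xi-t_pa)_+ .$$

The function $\Gamma$ is Lipschitz and $\Gamma(1)=1$. It is differentiable at $1$ because no $t_p$ is an atom, and

$$\Gamma'(1)=c_0-\sum_pc_pt_p\,\mathbb P(\xi>t_p)=\mathbb E\phi(\xi)-\mathbb E[\xi\phi'(\xi)]=0 .$$

So for each $\varepsilon>0$ there is $C_\varepsilon$ with $|\Gamma(a)-1|\le\varepsilon|a-1|+C_\varepsilon(a-1)^2$. It follows that $\mathbb E(\Gamma(A)-1)^2=o(1/d)$, and

$$\mathbb E(X-1)^2\le\frac{\mathbb E(X^{(1)}-1)^2}{m'}+\mathbb E(\Gamma(A)-1)^2\le\frac{\kappa+\eta+o(1)}{(1-2\eta)d}.$$

The $X^{(i)}$ have bounded fourth moments, so conditional independence gives $\mathbb E(X-\Gamma(A))^4=O(d^{-2})$. The Lipschitz bound gives $\mathbb E(\Gamma(A)-1)^4=O(d^{-2})$.

There are at most $(\tau+o(1))d$ pairs, and the leftover layers contribute $o(1)$ to both sums in Lemma A.3. That lemma therefore yields

$$\Pi=\exp\Big(\frac{(\kappa+\eta)\tau}{1-2\eta}\Big).$$

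Letting $\eta\to0$ completes the proof. ∎

**Proof of Corollary 2.7.** Theorem 2.4, together with $\lambda\ge\kappa$ and $\Omega_n(g)\ge\|g\|^2/n$, gives $R\ge\nu_\kappa\|\bar F\|^2$.

For the negative claims, take $x$ standard Gaussian in $\mathbb R^q$, $g(x)=x$, an even $n\ge2q$, and case (A) with $\tau=1$. Theorem 2.6 and Proposition 2.3 give networks with $\bar F\to g$ and

$$R\to(e^\kappa-1)q+2e^\kappa\lambda q^2/n .$$

Meanwhile $\liminf\nu_c\ge e^c-1$, $\|g\|^2=q$ and $\|g\|_*^2=q^2$. If $c>\kappa$, the first bound fails for $q=1$ and large $n$. For any $c>0$, the second bound fails once $q$ and then $n$ are large. The statement about gamma noise follows from Proposition 2.2. ∎

**Proof of Theorem 2.8.** The lower bound follows from Theorem 2.4 and Proposition 2.3.

Write $g=\sum_a\sigma_ae_a\psi_a$ with $\sigma_a>0$. The $\psi_a$ are linear functions of $x$. Carry each of $\psi_a$ and $-\psi_a$ through all $k$ layers on a wire from Lemma A.4 of width

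$$w_a=\Big\lfloor\frac{d\,\sigma_a}{2\|g\|_*}\Big\rfloor,$$

and attach the output vector $\sigma_ae_a$ or $-\sigma_ae_a$, respectively. For large $d$ this is possible whenever $k\le e^{cd}$, with $c=c_\theta\min_a\sigma_a/(4\|g\|_*)$. Then $\bar F=g$ exactly, and by independence of the wires,

$$R\le(1+o(1))\sum_a\frac{\lambda\sigma_a^2}{w_a}=(1+o(1))\frac{2\lambda}{d}\|g\|_*^2 .$$

Finally, $F=0$ whenever some layer is dropped entirely. Cauchy–Schwarz gives $\|\bar F\|^2\le(1-(1-\theta)^d)^k\,\mathbb E\|F\|^2$, and hence $R\ge k(1-\theta)^d\|\bar F\|^2$. ∎

### A.3 The global optimum

**Proof of Theorem 2.9.** Put $\beta=2\lambda/n$, $w_*=\mathcal S_\alpha(f)$ and

$$J(w)=\|f-w\|^2+\beta\|w^{\rm odd}\|_*^2 .$$

The residual $e=f-w_*$ is odd, and its singular values are at most $\alpha=\beta\|w_*\|_*$. Thus $\langle e,w\rangle=\langle e,w^{\rm odd}\rangle\le\alpha\|w^{\rm odd}\|_*$, with equality at $w=w_*$. Expanding the square gives

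$$J(w)-J(w_*)\ge\|w-w_*\|^2+\beta\big(\|w^{\rm odd}\|_*-\|w_*\|_*\big)^2 .$$

By Theorem 2.4 and Proposition 2.3, every network therefore satisfies

$$\|f-\bar F\|^2+R\ \ge\ \frac{\mu\|f\|^2+J((1+\mu)\bar F)}{1+\mu}\ \ge\ \frac{\mu\|f\|^2+J(w_*)+\|(1+\mu)\bar F-w_*\|^2}{1+\mu}.$$

The function $g=w_*/(1+\mu_*)$ is odd and homogeneous, and has rank at most $n/2$. By Theorem 2.6 and the equality case of Proposition 2.3, there are networks for which the left side converges to

$$\frac{\mu_*\|f\|^2+J(w_*)}{1+\mu_*}.$$

In view of (1), any sequence of weights within $o(1)$ of the infimum must satisfy $\|(1+\mu)\bar F-w_*\|\to0$. ∎
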